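# Maximizing Current Flow Group Closeness without Reading All Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The current flow closeness centrality (CFCC) of a node group $S$ is $n/\mathrm{Tr}(L_{-S}^{-1})$. Xia and Zhang sought to maximize it over groups of size $k$ in time governed by the number $n$ of nodes instead of the number $m$ of edges. We determine how far this is possible for randomized algorithms on connected simple unweighted graphs, given by degrees and adjacency lists. At any fixed accuracy, the usual greedy guarantee can be met in time $\tilde O(\min\{m,n^2/k\})$. That guarantee does not approximate the CFCC itself. A group of exactly $k$ nodes with CFCC within a large absolute constant factor of the optimum can be found in time $\tilde O(\min\{m,n(n/k)^{3/2}\})+n^{1+o(1)}$. With unlimited computation, reading $\tilde O(\min\{m,n(n/k)^{3/2}\})$ list entries suffices even for any fixed factor $1+\epsilon$. For $k\ge2$, with $m/n$ and $n/k$ above a constant, we prove worst-case lower bounds matching both expressions up to logarithmic factors. The first holds for additive error at most $1/5$, and the second for every constant approximation factor.

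**Index Terms:** centrality, resistance distance, sublinear algorithms, spanning forests, query complexity.

## I. Introduction

Current flow closeness rates a group of nodes by the total effective resistance from all nodes to the group [2]. The same quantity is the steady-state error of a noisy consensus network with the group as its leaders [3]. It is also the prediction error of a Gaussian free field observed on the group [4]. Choosing the best group of size $k$, known as Current Flow Closeness Maximization (CFCM), is NP-hard [2].

Li et al. [2] gave a greedy algorithm with running time $\tilde O(km)$. Xia and Zhang [1] identified the dependence on $m$ as its bottleneck and used spanning forest sampling to aim for time nearly linear in $n$. Their algorithms are fast in experiments, but their analysis relies on properties of real-world networks. This leaves a basic question: *how much of a graph must be read to find a central group?*

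The answer depends on what is required of the group. The guarantee in [1], [2] concerns the decrease in total resistance relative to the best single node. The stronger requirement is to approximate the optimal CFCC itself.

**Contributions.** We answer the question under both requirements, for connected simple unweighted graphs and fixed $\epsilon>0$. Put
$$\Lambda_1=\min\{m,\;n^2/k\},\qquad \Lambda_2=\min\{m,\;n(n/k)^{3/2}\}.$$

- The guarantee of [1], [2] can be met in time $\tilde O(\Lambda_1)$ (Theorem III.3). This bound improves as $k$ grows.
- The optimal CFCC can be approximated within an absolute constant factor, with exactly $k$ nodes, in time $\tilde O(\Lambda_2)+n^{1+o(1)}$. The constant is very large. If exponential computation is allowed, $\tilde O(\Lambda_2)$ list entries suffice for the factor $1+\epsilon$ (Theorem V.2).
- Suppose $k\ge2$, and $m/n$ and $n/k$ exceed a constant. In the worst case, the first task with $\epsilon\le1/5$ requires $\Omega(\Lambda_1)$ list entries. Any constant factor in the second requires $\Omega(\Lambda_2)$ (Theorem VI.3).

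In particular, the time $\tilde O(kn)$ pursued in [1] is attainable on all graphs exactly when $k$ is at least $\sqrt n$, up to logarithmic factors. For approximating the CFCC itself on dense graphs, sublinear time becomes possible at $k=n^{1/3}$, again up to logarithmic factors.

## II. Preliminaries

### A. Notations and Access Model

The input $G=(V,E)$ is connected, simple and unweighted, with Laplacian $L$ and degrees $d_u$. We assume $2\le k<n$. Deleting the rows and columns in $S$ from a matrix $M$ gives $M_{-S}$. We write $\tilde M\approx_\delta M$ for $(1-\delta)M\preceq\tilde M\preceq(1+\delta)M$.

The accuracy $\epsilon\in(0,1)$ is fixed, and $\delta$ is a sufficiently small absolute multiple of it. Constants in resource bounds may depend on $\epsilon$, and $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

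An algorithm is given the degrees. A *probe* returns one specified entry of one adjacency list, and the lists are in arbitrary order. Arithmetic has unit cost. Algorithms must succeed with probability at least $2/3$. We bound expected costs on events that hold w.h.p., so aborting at ten times the bound gives the same bounds in the worst case.

### B. Group Centrality and Two Guarantees

Let $R(u,S)$ be the effective resistance from $u$ to a nonempty set $S$. Define
$$F(S)=\sum_uR(u,S)=\mathrm{Tr}(L_{-S}^{-1}),\qquad \mathrm{OPT}_k=\min_{|S|=k}F(S).$$
The CFCC of $S$ is $n/F(S)$. Resistance is at most graph distance, so $F(S)\le n^2$.

A set $S$ of size $k$ meets the *greedy guarantee* if
$$F(S)\le \mathrm{OPT}_k+\frac{k}{(k-1)\mathrm e}(\mathrm{OPT}_1-\mathrm{OPT}_k)+\epsilon\,\mathrm{OPT}_1. \tag{1}$$
Up to a constant rescaling of $\epsilon$, this is the guarantee of [1], [2]. The set is an *$\alpha$-approximation* if $F(S)\le\alpha\,\mathrm{OPT}_k$, that is, if its CFCC is at least $1/\alpha$ times the optimum.

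### C. Grounded Networks

Call a matrix $M$ *admissible* if it is positive definite and is the sum of a weighted Laplacian and a nonnegative diagonal matrix, with all nonzero weights between $n^{-O(1)}$ and $n^{O(1)}$. The diagonal part represents edges to an extra ground node. Principal submatrices of admissible matrices are admissible.

For such $M$, put $\mathcal E(f)=f^\top Mf$ and $\Phi(S)=\mathrm{Tr}(M_{-S}^{-1})$. The function $\Phi$ is nonincreasing and supermodular [2].

For $s\in S$, let $h_s$ equal $1$ at $s$, vanish on $S-s$, and satisfy $(Mh_s)(u)=0$ for $u\notin S$. Then $h_s\ge0$ and $\sum_sh_s\le1$. Put $r_s=1/\mathcal E(h_s)$. We also use these definitions for $M=L$ and $|S|\ge2$. In that case $r_s=R(s,S-s)$.

We need two known tools. The first is a form of the matrix Chernoff bound.

**Lemma II.1** ([6], [7]). *Let $M=M_0+\sum_ia_ia_i^\top$ be positive definite of order at most $n$, with $M_0\succeq0$. There is $\beta=O(\delta^{-2}\log n)$, with $\beta\ge1$, for which the following holds. Keep each rank-one term independently with probability $p_i\ge\min\{1,\beta a_i^\top M^{-1}a_i\}$, and divide each kept term by $p_i$. Then w.h.p. the resulting matrix satisfies $\tilde M\approx_\delta M$.*

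**Lemma II.2** ([2], [6]). *Let $M$ be admissible with $m'$ nonzero entries, and let $S$ be a node set. In time $\tilde O(m')$ one can compute, w.h.p.:*

1. *an admissible $\tilde M\approx_\delta M$ with $\tilde O(n)$ nonzero entries;*
2. *all diagonal entries of $M_{-S}^{-1}$, within factors $1\pm\delta$;*
3. *all gains $\Phi(S)-\Phi(S+u)$, within factors $1\pm\delta$;*
4. *all $r_s$ for $s\in S$, within factors $1\pm\delta$.*

Items 1 and 2 are from [6], and item 3 is from [2, Sec. 7]. Item 4 follows by the same method. Write $M=B^\top B$ with $B$ the weighted incidence matrix, and let $H$ have columns $h_s$. The numbers $1/r_s$ are the squared column norms of $BH$. A Johnson–Lindenstrauss sketch of $BH$ has $O(\log n)$ rows, and each row takes one nearly linear time solve in $M_{-S}$.

### D. Spanning Forests

A random spanning tree is drawn with probability proportional to the product of its edge weights. With $m'$ edges and polynomially bounded weight ratios, it can be sampled in expected time $m'^{\,1+o(1)}$ [9].

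Contracting $S$ and the ground turns such a tree into a random rooted forest. In this forest, $u$ is rooted at $s$ with probability $h_s(u)$. This follows from Wilson's algorithm [8] and is also used in [1].

The following facts about random root sets are known [10], [11]. We include the short proof.

**Lemma II.3.** *Let $M$ be admissible, and let $y_i$ be the eigenvalues of $M^{-1}$. Join every node to the ground by a new edge of weight $q$. Let $A$ be the set of nodes whose new edge lies in a random spanning tree, and put $\kappa=\sum_iqy_i/(1+qy_i)$. Then $\mathbb E\,\Phi(A)=\kappa/q$, and $\Pr(|A|\le b)\ge1/2$ for every integer $b\ge\kappa$.*

*Proof.* By the matrix-tree theorem, $A$ has probability $q^{|A|}\det M_{-A}/\det(M+qI)$. Hence
$$\mathbb E\,z^{|A|}=\prod_i\frac{1+qzy_i}{1+qy_i}.$$
So $|A|$ is distributed as a sum of independent Bernoulli variables with total mean $\kappa$. Add further such variables to raise the mean to $b$. An integer mean of such a sum is also a median [12], which proves the second claim.

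Cramer's rule gives $\Phi(A)\det M_{-A}=\sum_{u\notin A}\det M_{-(A+u)}$. Averaging over $A$ yields $\mathbb E\,\Phi(A)=\mathbb E|A|/q$. ∎

### E. Existing Methods

**Running time.** The algorithm ApproxGreedy [2, Thm. 7.9] meets (1) w.h.p. in time $\tilde O(km)$. The bound stated in [1] is $\tilde O(kn\tau^2d_{\max}^{2\tau+2})$, where $\tau$ is the diameter. Since $n\le d_{\max}^{\tau+1}$, this expression is at least $kn^3$.

**Solution quality.** Greedy selection can be far from optimal. Join the centers of two stars, each with $\ell^2$ leaves, by a path of $2\ell$ edges, and let $k=2$. Greedy first takes the middle of the path, so it ends with $F(S)\ge\ell^3$. The two centers give $F=O(\ell^2)$.

## III. Algorithm Based on Random Roots

As in [1], we use an auxiliary root set $T$. Here it is random and becomes part of the output. We show that grounding $T$ lets us sparsify with few probes and costs little in (1). We then run a batched greedy algorithm on the sample.

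### A. Sampling the Adjacency Lists

Given probabilities $p_u>0$, the procedure $\mathrm{Sample}(p)$ probes each entry in the list of $u$ independently with probability $p_u$. Each discovered edge $uv$ gets weight $1/(p_u+p_v-p_up_v)$. Let $\tilde L$ be the resulting Laplacian. Using geometric skips, the expected time is $\tilde O(n+\sum_ud_up_u)$. At most $2m$ probes are made.

**Lemma III.1.** *Let $Q\ge0$ be diagonal, and let $M=(L+Q)_{-T}$ be positive definite, where $T$ may be empty. If $p_u\ge\min\{1,2\beta(M^{-1})_{uu}\}$ for all $u\notin T$, then w.h.p. $(\tilde L+Q)_{-T}\approx_\delta M$.*

*Proof.* Extend $M^{-1}$ by zeros on $T$. Its entries are nonnegative, so
$$(e_u-e_v)^\top M^{-1}(e_u-e_v)\le(M^{-1})_{uu}+(M^{-1})_{vv}.$$
Edges are discovered independently, and $uv$ is discovered with probability at least $\max\{p_u,p_v\}$. Lemma II.1 applies. ∎

### B. Properties of a Random Root Set

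The first part of the next lemma adapts an observation of Lee [5].

**Lemma III.2.** *Let $T$ be a uniformly random set of $t\ge C\delta^{-1}\log n$ nodes, where $C$ is a large constant, and put $\rho=C(n/t)\log n$. Then w.h.p.:*

1. *$R(u,T)\le\rho/d_u$ for every $u$ with $d_u\ge\rho$;*
2. *$F(T)\le(1+\delta)\mathrm{OPT}_1$.*

*Proof.* A node with $d_u\ge\rho$ has $C(d_u/\rho)\log n$ neighbors in $T$ in expectation. By the Chernoff bound, w.h.p. every such node has at least $d_u/\rho$ of them. The edges to these neighbors act in parallel, which proves item 1.

For item 2, draw $a=\lceil2/\delta\rceil$ independent uniform nodes. Let $T_0$ be their set and $\nu$ their empirical distribution. Thomson's principle and $L^\dagger\mathbf 1=0$ give
$$F(T_0)\le\sum_u(e_u-\nu)^\top L^\dagger(e_u-\nu)=\mathrm{Tr}\,L^\dagger+n\,\nu^\top L^\dagger\nu .$$
The last term is nonnegative and has mean $\mathrm{Tr}(L^\dagger)/a$. Also $F(\{u\})=\mathrm{Tr}\,L^\dagger+nL^\dagger_{uu}$, so $\mathrm{Tr}\,L^\dagger\le\mathrm{OPT}_1$. Hence $F(T_0)\le(1+\delta)\mathrm{OPT}_1$ with probability at least $1/2$.

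Generate $T$ by making $t$ independent draws and completing them uniformly to $t$ distinct nodes. Then $T$ contains $\lfloor t/a\rfloor$ independent copies of $T_0$. Monotonicity of $F$ finishes the proof. ∎

### C. Algorithm Design and Analyses

For $S\supseteq T$, put $\tilde F(S)=\mathrm{Tr}(\tilde L_{-S}^{-1})$ and $\Delta(u,S)=\tilde F(S)-\tilde F(S+u)$. Lemma II.2 supplies estimates $\Delta'$ with $(1-\delta)\Delta\le\Delta'\le\Delta$. To use only polylogarithmically many such computations, we combine decreasing thresholds [13] with binary search along random sequences [14].

**Algorithm 1: RootCFCM$(G,k)$**

1. If $k\le C'\log^3n$, for a large constant $C'=C'(\delta)$, return the output of ApproxGreedy.
2. Draw $T$ with $t=\lfloor\delta k\rfloor$ nodes. With $\rho$ as in Lemma III.2, run $\mathrm{Sample}(p)$ for $p_u=\min\{1,2\beta\rho/d_u\}$.
3. Set $S=T$, $b=k-t$ and $\theta=2n^2$.
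4. Set $X=\{u:\Delta'(u,S)\ge\theta\}$. While $X\ne\emptyset$ and $b>0$, perform a *round*:
   - Draw $u_1,\dots,u_b$ independently and uniformly from $X$.
   - Define $S_i=S\cup\{u_1,\dots,u_i\}$, $X_0=X$, and $X_i=\{u\in X:\Delta'(u,S_i)\ge\theta\}$ for $i\ge1$. These sets are computed only when needed.
   - By binary search, find $i\ge1$ such that $|X_{i-1}|>(1-\delta)|X|$, and either $|X_i|\le(1-\delta)|X|$ or $i=b$.
   - Replace $(S,X,b)$ by $(S_i,X_i,b-i)$.
5. If $b>0$, multiply $\theta$ by $1-\delta$ and go to step 4. Otherwise pad $S$ to size $k$ and return it.

The binary search only maintains the two stated conditions at its endpoints, so the estimates need not be monotone.

**Theorem III.3.** *For every connected simple unweighted graph, $2\le k<n$ and fixed $\epsilon$, Algorithm 1 meets (1) with probability at least $2/3$ in time $\tilde O(\min\{m,n^2/k\})$.*

*Proof.* If step 1 applies, then $k$ is polylogarithmic and $\tilde O(km)=\tilde O(\Lambda_1)$. Otherwise step 2 makes at most $\min\{2m,2\beta\rho n\}=\tilde O(\Lambda_1)$ probes in expectation. By Lemmas III.1 and III.2, $\tilde L_{-T}\approx_\delta L_{-T}$. Thus $\tilde F(S)=(1\pm O(\delta))F(S)$ for all $S\supseteq T$ simultaneously.

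*Time.* For $u\notin S$ we have
$$\frac1{2n}\le(\tilde L_{-S}^{-1})_{uu}\le\Delta(u,S)\le2n^2.$$
Once $\theta\le1/(4n)$, the set $X$ equals $V\setminus S$, so the budget is exhausted at that threshold. Hence there are $O(\log n)$ thresholds. Every round but the last shrinks $X$ by a factor $1-\delta$, so there are $O(\log^2n)$ rounds. Each round calls Lemma II.2 $O(\log n)$ times.

*Most draws are good.* Call $u_j$ *good* if $\Delta(u_j,S_{j-1})\ge\theta$, and *bad* otherwise. Within a round, let $j_0$ be the first index at which at most $(1-\delta)|X|$ nodes of $X$ satisfy $\Delta(u,S_{j_0})\ge\theta$. Take $j_0=b$ if there is none.

Since $\Delta'\le\Delta$ and gains only decrease, the chosen index satisfies $i\le j_0$. Given the earlier draws, each draw up to the stopping time $j_0$ is bad with probability at most $\delta$. By Chernoff and union bounds, w.h.p. every prefix of length $i\le j_0$ contains at most $2\delta i+O(\log n)$ bad draws.

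Over all rounds, at most $2\delta k+O(\log^3n)\le3\delta k$ accepted draws are bad. So at least $(1-4\delta)k$ are good.

*Quality.* At threshold $\theta$, all gains are at most $\theta/(1-\delta)^2$. This holds initially, and it holds later because every node was rejected at the previous threshold.

Let $S^*$ be optimal, and put $\gamma(S)=\max\{0,\tilde F(S)-\tilde F(T\cup S^*)\}$. By monotonicity and supermodularity, some node has gain at least $\gamma(S)/k$. Each good draw therefore multiplies $\gamma$ by at most $1-(1-\delta)^2/k$. With $\eta=\mathrm e^{-1+6\delta}$, the output satisfies
$$\tilde F(S)\le\eta\tilde F(T)+(1-\eta)\tilde F(T\cup S^*).$$
Lemma III.2 and $F(T\cup S^*)\le\mathrm{OPT}_k\le\mathrm{OPT}_1$ now give
$$F(S)\le\mathrm{OPT}_k+\mathrm e^{-1}(\mathrm{OPT}_1-\mathrm{OPT}_k)+O(\delta)\mathrm{OPT}_1,$$
which implies (1). ∎

## IV. Subroutine Based on Forest Resampling

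Section V reduces CFCM to minimizing $\Phi$ for a sparse admissible matrix $M$ that is fully known. To keep the total time small, we need to solve that problem in time independent of $k$. Our subroutine repeatedly improves a given group. It moves each important member to a random nearby node and replaces the other members by the roots of a random forest.

In this section $1\le k<n$ and $\Phi^*=\min_{|S|=k}\Phi(S)$.

### A. Rooted Probabilities and Subspaces

Let $\mathcal N\subseteq\mathbb R^V$ be a subspace with an $\mathcal E$-orthonormal basis $(f_i)$. For $X\subseteq V$, define
$$\mathrm{tr}_X\,\mathcal N=\sum_i\sum_{u\in X}f_i(u)^2,\qquad \mathrm{tr}\,\mathcal N=\mathrm{tr}_V\,\mathcal N.$$
These numbers do not depend on the basis.

The space $\mathcal N_S$ of functions vanishing on $S$ has $\mathrm{tr}\,\mathcal N_S=\Phi(S)$. Each $h_s$ is $\mathcal E$-orthogonal to $\mathcal N_S$, so
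$$\Phi(S-s)-\Phi(S)=r_s\|h_s\|^2. \tag{2}$$

We use two facts, both checked edge by edge:

- If $\varphi$ is $c$-Lipschitz and $\varphi(0)=0$, then $\mathcal E(\varphi\circ f)\le c^2\mathcal E(f)$.
- If the functions $f_s$ have disjoint supports, then $\mathcal E(\sum_sf_s)\le2\sum_s\mathcal E(f_s)$.

The next lemma bounds the contribution of nodes whose root is uncertain.

**Lemma IV.1.** *Let $M$ be admissible, or let $M=L$ and $|S|\ge2$. Put $g_s=\min\{h_s,1-h_s\}$. Then*
$$\sum_{s\in S}r_s\|g_s\|^2\le18\,\Phi(S).$$

*Proof.* The $\mathcal E$-Gram matrix of the $h_s$ is the Schur complement of $M$ onto $S$. It is diagonally dominant, so $\mathcal E(\sum a_sh_s)\le2\sum a_s^2/r_s$.

The functions $\psi_s=(2h_s-1)_+$ have disjoint supports and satisfy $\mathcal E(\psi_s)\le4/r_s$. So $\mathcal E(\sum a_s\psi_s)\le8\sum a_s^2/r_s$. Since $g_s=h_s-\psi_s$,
$$\mathcal E\Big(\sum a_sg_s\Big)\le(\sqrt2+\sqrt8)^2\sum a_s^2/r_s=18\sum a_s^2/r_s.$$

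Each $g_s$ vanishes on $S$. Let $Y$ have columns $\sqrt{r_s}\,g_s$, restricted to $V\setminus S$. We have shown that $Y^\top M_{-S}Y\preceq18I$, which is equivalent to $YY^\top\preceq18M_{-S}^{-1}$. Take traces. ∎

### B. Algorithm Design and Analyses

Let $\Gamma=10^6$. One improvement step takes a set $S$ of size $k$ and a number $\sigma\ge\Phi(S)$.

**Algorithm 2: Resample$(M,S,\sigma)$**

1. Compute $\hat r_s\in[r_s,2r_s]$ by Lemma II.2. From the root frequencies in $O(\log n)$ forests, compute $\hat h_s$ with $\|\hat h_s-h_s\|_\infty\le1/16$.
2. Let $C_s=\{u:\hat h_s(u)\ge13/16\}$ and $D_s=\{u:\hat h_s(u)\ge7/16\}$. Give $s$ the score $c_s=\hat r_s|C_s|$ if $|D_s|\le2|C_s|$, and $c_s=0$ otherwise.
3. Sort the scores as $c_{(1)}\le\dots\le c_{(k)}$, and put $c_{(k+1)}=\infty$. Let $b\ge0$ be the least integer with $(b+1)c_{(b+1)}\ge\Gamma\sigma$. Let $B$ consist of the first $b$ members of $S$ in this order.
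4. For each $s\in S\setminus B$, draw $u_s$ uniformly from $C_s$. Let $S_0$ be the set of these nodes.
5. Draw $A$ as in Lemma II.3 for the matrix $M_{-S_0}$ and $q=16b/\sigma$, taking $A=\emptyset$ if $b=0$. Return $S_0\cup A$.

The estimates in step 1 hold w.h.p., using Hoeffding's inequality for $\hat h_s$, and we condition on them. Only $O(n\log n)$ values $\hat h_s(u)$ are nonzero. We have $s\in C_s$ and $h_s\ge3/4$ on $C_s$, so the sets $C_s$ are nonempty and disjoint.

Put $\mu=\Gamma\sigma/(b+1)$ and $X=\bigcup_{s\in S\setminus B}C_s$. Let $y_1\ge y_2\ge\dots$ be the $n-k+b$ eigenvalues of $M_{-S_0}^{-1}$.

**Lemma IV.2.** *Let $\mathcal N$ be a subspace of dimension $n-k+t$, fixed before step 4, and put $j=2048\,\mathrm{tr}_X(\mathcal N)/\mu$. With probability at least $3/4$,*
$$\sum_{i>b-t+j}y_i\le192\,\mathrm{tr}\,\mathcal N .$$

*Proof.* For $s\in S\setminus B$, let $\chi_s=\min\{1,(4h_s-2)_+\}$. These functions have disjoint supports. Each equals $1$ on $C_s$, vanishes outside $D_s$, and has energy at most $16/r_s$. Since $c_s\ge\mu>0$, we have $\|\chi_s\|^2\le2|C_s|$ and $r_s|C_s|\ge\mu/2$.

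Define
$$Jf=f-\sum_{s\in S\setminus B}f(u_s)\chi_s,$$
which lies in $\mathcal N_{S_0}$. Averaging over the $u_s$ gives $\mathbb E\|f-Jf\|^2\le2\|f\|^2$, and hence $\mathbb E\|Jf\|^2\le6\|f\|^2$. It also gives
$$\mathbb E\,\mathcal E(f-Jf)\le\frac{64}{\mu}\sum_{u\in X}f(u)^2 .$$
Let $(f_i)$ be an $\mathcal E$-orthonormal basis of $\mathcal N$. By Markov's inequality, with probability at least $3/4$ both of the following hold:
$$\sum_i\|Jf_i\|^2\le48\,\mathrm{tr}\,\mathcal N,\qquad\sum_i\mathcal E(f_i-Jf_i)\le j/4 .$$

On this event, the quadratic form $\mathcal E(f-Jf)$ on $\mathcal N$ has at most $j$ eigenvalues above $1/4$, relative to $\mathcal E$. On the span $\mathcal N'$ of the remaining eigenvectors, the triangle inequality gives $\mathcal E(Jf)\ge\mathcal E(f)/4$. So $J$ is injective on $\mathcal N'$, and $\mathrm{tr}(J\mathcal N')\le4\cdot48\,\mathrm{tr}\,\mathcal N$.

The subspace $J\mathcal N'$ has codimension at most $b-t+j$ in $\mathcal N_{S_0}$. The $y_i$ are the eigenvalues of $\|f\|^2$ relative to $\mathcal E$ on $\mathcal N_{S_0}$, so Cauchy interlacing gives the claim. ∎

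**Lemma IV.3.** *There is an absolute constant $\alpha_0$ with the following property. If $\sigma\ge\alpha_0\Phi^*$, then with probability at least $1/8$ the output $S'$ of Algorithm 2 satisfies $|S'|\le k$ and $\Phi(S')\le\sigma/4$.*

*Proof.* Put $c_0=1/\big(36(1+9216\Gamma)\big)$ and $\alpha_0=3073/c_0$. We apply Lemma IV.2 to two subspaces. Both conclusions hold with probability at least $1/2$.

*Step 1: Comparison with an optimal group.* Take $\mathcal N=\mathcal N_{S^*}$, where $S^*$ attains $\Phi^*$. With $j_1=2048\Phi^*/\mu$, we get
$$\sum_{i>b+j_1}y_i\le192\,\Phi^*. \tag{3}$$
If $b=0$, then $j_1<1$. In that case $\Phi(S_0)\le192\Phi^*\le\sigma/4$ and we are done. Assume from now on that $b\ge1$.

*Step 2: The members of $B$ are cheap to remove.* Outside $C_s$ we have $h_s<7/8$, and so $h_s\le7g_s$. Thus $\|h_s\|^2\le|C_s|+49\|g_s\|^2$. On $D_s\setminus C_s$ we have $g_s\ge1/8$, so $c_s=0$ implies $|C_s|\le64\|g_s\|^2$. In either case,
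$$r_s\|h_s\|^2\le c_s+113\,r_s\|g_s\|^2.$$
Minimality of $b$ gives $\sum_{s\in B}c_s\le bc_{(b)}<\Gamma\sigma$. With Lemma IV.1, this yields
$$\sum_{s\in B}r_s\|h_s\|^2\le(\Gamma+2034)\sigma. \tag{4}$$

*Step 3: Comparison with the current group.* The $\mathcal E$-Gram matrix of $(\sqrt{r_s}h_s)_{s\in B}$ has trace $b$ and eigenvalues in $[0,2]$. So at least $b/3$ of its eigenvalues are at least $1/2$. Their eigenvectors define a subspace $\mathcal H$ of $\mathrm{span}\{h_s:s\in B\}$ with an $\mathcal E$-orthonormal basis satisfying
$$\sum_if_i(u)^2\le2\sum_{s\in B}r_sh_s(u)^2\quad\text{for every }u.$$

Take $\mathcal N=\mathcal N_S\oplus\mathcal H$, an $\mathcal E$-orthogonal sum. By (4), $\mathrm{tr}\,\mathcal N\le3\Gamma\sigma$. For $s\in B$ we have $h_s\le1/4$ on $X$, so $h_s=g_s$ there. Lemma IV.1 then gives $\mathrm{tr}_X\,\mathcal N\le37\sigma$.

In Lemma IV.2 we therefore have $t\ge b/3$ and $j\le2048\cdot37(b+1)/\Gamma\le b/6$. Hence
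$$\sum_{i>5b/6}y_i\le576\,\Gamma\sigma. \tag{5}$$

*Step 4: The new roots fit the budget.* The number of integers in $(5b/6,b]$ lies between $b/6$ and $b$. By Cauchy–Schwarz and (5),
$$\sum_{5b/6<i\le b}\frac1{1+qy_i}\ge\frac{(b/6)^2}{b+576\,q\Gamma\sigma}=c_0b .$$
Combining this with (3), we get
$$\kappa=\sum_i\frac{qy_i}{1+qy_i}\le b-c_0b+j_1+192\,q\Phi^*\le b-c_0b+3073\,b\,\frac{\Phi^*}{\sigma}\le b .$$
By Lemma II.3, $|A|\le b$ with probability at least $1/2$, and $\mathbb E\,\Phi(S_0\cup A)=\kappa/q\le\sigma/16$. By Markov's inequality, both required properties hold with conditional probability at least $1/4$. ∎

**Theorem IV.4.** *Let $M$ be an admissible $n\times n$ matrix with $\tilde O(n)$ nonzero entries, and let $1\le k<n$. In expected time $n^{1+o(1)}$ one can find, w.h.p., a set $S$ of size $k$ with $\Phi(S)\le\alpha_0\Phi^*$.*

*Proof.* Start with any $S$ of size $k$ and with $\sigma\in[\Phi(S),2\Phi(S)]$. Run Algorithm 2 up to $O(\log n)$ times. Accept an output $S'$ if $|S'|\le k$ and an estimate in $[\Phi(S'),2\Phi(S')]$ is at most $\sigma/2$. On acceptance, replace $S$ by $S'$ padded to size $k$, halve $\sigma$, and repeat. If no output is accepted, return $S$.

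The invariant $\Phi(S)\le\sigma$ is maintained. By Lemma IV.3, w.h.p. the procedure stops only when $\sigma<\alpha_0\Phi^*$. On sets of size $k$, the values of $\Phi$ lie between $n^{-O(1)}$ and $n^{O(1)}$, so there are $O(\log n)$ halvings. In total we sample polylogarithmically many spanning trees and call Lemma II.2 polylogarithmically many times. ∎

The proof gives $\alpha_0\approx10^{15}$. We have not tried to reduce it.

## V. Algorithm Based on Weak Grounding

If $\delta k$ extra nodes were allowed, $\tilde O(\Lambda_1)$ probes would suffice to reach $(1+\epsilon)\mathrm{OPT}_k$. One would minimize $\tilde F(T\cup S)$ over $|S|=k$, using the sample of Section III. With exactly $k$ nodes, however, giving up $\delta k$ of them can be very costly.

We first determine how many nodes can be given up. We then attach the dense part of the graph to the ground by edges so weak that this many nodes can replace them.

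### A. The Cost of a Smaller Budget

**Lemma V.1.** *Put*
$$j^*=\frac{\delta}{400}\,(k/n)^{3/2}\min\{\mathrm{OPT}_k,n\}.$$
*Then $j^*\le k/400$, and $\mathrm{OPT}_{k-j}\le(1+\delta)\mathrm{OPT}_k$ for every integer $0\le j\le j^*$.*

*Proof.* The first claim follows from $k\le n$. For the second, take $M=L$ and any set $S$ of size $i\ge2$.

The function $r_sh_s$ is the voltage of a unit current from $s$ to $S-s$. No edge carries more than one unit of this current, so $h_s$ changes by at most $1/r_s$ along an edge.

Suppose $r_s\ge2$. A path from $s$ to $S-s$ then contains at least $\lfloor r_s/2\rfloor\ge r_s/4$ nodes with $h_s\in(1/4,3/4]$. Hence $\|g_s\|^2\ge r_s/64$. Lemma IV.1 gives
$$\sum_{s\in S}r_s^2\le4i+1152\,F(S)\le1156\max\{F(S),n\}.$$
Also $\sum_s\|h_s\|^2\le n$. In each of these two sums, fewer than half of the terms exceed twice the average. So by (2), some $s\in S$ satisfies
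$$F(S-s)-F(S)\le97\,\frac ni\sqrt{\frac{\max\{F(S),n\}}{i}} .$$

Start from an optimal group of size $k$, and remove such nodes one at a time. While $i\ge k/2$ and $F(S)\le2\,\mathrm{OPT}_k$, each removal costs at most
$$400\,(n/k)^{3/2}\sqrt{\max\{\mathrm{OPT}_k/n,1\}} .$$
The product of this bound and $j^*$ is at most $\delta\,\mathrm{OPT}_k$. By induction, both conditions persist through $j$ removals, and the claim follows. ∎

### B. Algorithm Design and Analyses

Let $\mathcal A$ be any $\alpha$-approximation algorithm for minimizing $\Phi$ on sparse admissible matrices under a cardinality constraint, where $\alpha$ is a constant. Step 4 below uses ridge leverage score sampling, as in the Nyström method [15].

**Algorithm 3: GroundCFCM$(G,k,\mathcal A)$**

1. Put $\rho=12800\,\alpha\beta\delta^{-1}(n/k)^{3/2}$. While some remaining node has fewer than $\rho$ remaining neighbors, read its list and delete it. Let $U$ be the set that remains, and let $d'_u$ be the degree of $u$ inside $U$.
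2. If $U=\emptyset$, the whole graph has been read. Sparsify $L+\delta n^{-2}I$ by Lemma II.2, and return the output of $\mathcal A$ on the result with budget $k$.
3. Otherwise define $Q=\rho^{-1}\sum_{u\in U}e_ue_u^\top$ and $M=L+Q$. Run $\mathrm{Sample}(p)$ with $p_u=\min\{1,4\beta\rho/d'_u\}$ on $U$ and $p_u=1$ elsewhere. Sparsify $\tilde L+Q$ to a matrix $\tilde M$ with $\tilde O(n)$ nonzero entries.
4. For each $j\in\{0,1,2,4,8,\dots\}$ with $j\le k/2$:
   - Run $\mathcal A$ on $\tilde M$ with budget $k-j$, obtaining $S_j$.
   - Compute $(1\pm\delta)$-estimates $z_u$ of the diagonal entries of $\tilde M_{-S_j}^{-1}$, and put $v_j=\sum_uz_u$.
   - Form $A_j$ by taking each $u\in U\setminus S_j$ independently with probability $\min\{1,2\beta z_u/\rho\}$. Repeat up to $O(\log n)$ times, until $|A_j|\le j$. Discard $j$ if this never happens.
5. Take the surviving $j$ with least $v_j$. Return $S_j\cup A_j$, padded to size $k$.

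**Theorem V.2.** *For every connected simple unweighted graph, $2\le k<n$ and fixed $\epsilon$, Algorithm 3 returns a $(1+\epsilon)\alpha$-approximation with probability at least $2/3$. It takes time*
$$\tilde O(\Lambda_2)=\tilde O\big(\min\{m,\;n(n/k)^{3/2}\}\big),$$
*apart from $O(\log k)$ calls to $\mathcal A$, which make no probes and are assumed to succeed w.h.p. In particular:*

1. *a $2\alpha_0$-approximation can be found in time $\tilde O(\Lambda_2)+n^{1+o(1)}$;*
2. *a $(1+\epsilon)$-approximation can be found with $\tilde O(\Lambda_2)$ probes and exponential time.*

*Proof.* *Step 1: Cost.* Each deletion removes fewer than $\rho$ edges. So at most $\rho n$ edges have an endpoint outside $U$, and they occupy at most $2\rho n$ list entries. Step 1 of the algorithm reads only such entries, each at most once.

Among the other entries, step 3 probes at most $\sum_{u\in U}d'_up_u\le4\beta\rho n$ in expectation. The total is $O(\min\{m,\beta\rho n\})=\tilde O(\Lambda_2)$. By Lemma II.2, the remaining work outside $\mathcal A$ obeys the same bound.

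If $U=\emptyset$, then correctness follows from $L_{-S}\succeq n^{-2}I$ for nonempty $S$. Indeed, adding $\delta n^{-2}I$ changes every objective value by a factor of at most $1+\delta$. Assume now that $U\ne\emptyset$, and let $\Phi$ refer to $M=L+Q$.

*Step 2: The sample is accurate.* A node $u\in U$ has $d'_u$ edge-disjoint paths to the ground, one through each neighbor in $U$. Each has resistance $1+\rho$. Hence
$$(M^{-1})_{uu}\le2\rho/d'_u\le2. \tag{6}$$
Lemma III.1 gives $\tilde M\approx_{3\delta}M$. Consequently $z_u=(1\pm O(\delta))(M_{-S_j}^{-1})_{uu}$ and $v_j=(1\pm O(\delta))\Phi(S_j)$.

*Step 3: The set $A_j$ replaces the weak edges.* Apply Lemma II.1 to
$$M_{-S_j}=L_{-S_j}+\sum_{u\in U\setminus S_j}\rho^{-1}e_ue_u^\top,$$
keeping the terms with $u\in A_j$. This gives a matrix $M'\succeq(1-\delta)M_{-S_j}$ that differs from $L_{-S_j}$ only in diagonal entries indexed by $A_j$. Therefore
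$$F(S_j\cup A_j)=\mathrm{Tr}\big((M'_{-A_j})^{-1}\big)\le\mathrm{Tr}\big(M'^{-1}\big)\le\frac{\Phi(S_j)}{1-\delta}. \tag{7}$$
By a union bound, (7) holds w.h.p. for all draws of all the sets $A_j$.

*Step 4: A good value of $j$ survives.* Let $j$ be the largest candidate with $j\le j^*$, so that $j+1>j^*/2$. Since $\Phi\le F$, Lemma V.1 gives
$$\Phi(S_j)\le(1+O(\delta))\,\alpha\,\mathrm{OPT}_{k-j}\le(1+O(\delta))\,\alpha\,\mathrm{OPT}_k. \tag{8}$$
Grounding $S_j$ only lowers the resistances in (6). So by (6) and (8),
$$\mathbb E|A_j|\le\frac{4\beta}{\rho}\min\{\Phi(S_j),2n\}\le\frac{8\alpha\beta}{\rho}\min\{\mathrm{OPT}_k,n\}=\frac{j^*}4 .$$
Each draw thus has $|A_j|\le j$ with probability at least $1/2$, and this $j$ survives w.h.p.

The selected index has an estimate no larger than $v_j$. By (7) and (8), the output satisfies $F\le(1+O(\delta))\alpha\,\mathrm{OPT}_k$.

For item 1, take $\mathcal A$ from Theorem IV.4. For item 2, let $\mathcal A$ be exhaustive search. ∎

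## VI. Lower Bounds

We prove both lower bounds with one family of graphs. In these graphs a few cliques are far from everything else, and a good group must cover them. Many other cliques look the same but have a hidden shortcut. Shortcuts are hidden by degree-preserving edge switches, a standard device also used in [5].

In this section a probe may also ask whether two given nodes are adjacent.

### A. The Hard Graphs

Fix a constant $K\ge1$ and a number $\Lambda\le\min\{n^2,n(n/k)^{3/2}\}$. Assume that $\Lambda/n$ is sufficiently large in terms of $K$, so that $n/k$ is large as well. Put $N=2\cdot10^6$ and $c_1=1/(10^4N^2K)$, and define
$$a=\min\Big\{k-1,\Big\lceil\frac{100Kn^2}{\Lambda}\Big\rceil\Big\},\quad d=\Big\lfloor\sqrt{\frac{c_1\Lambda}{a}}\Big\rfloor,\quad\ell=\Big\lceil\frac{Kn}{ad}\Big\rceil,\quad Z=ad\ell .$$

The graph consists of a hub and the following parts.

- There are $a$ *blocks*, each with $N$ gadgets. A gadget has two cliques $A$ and $B$ of size $d$. One node of $B$ is adjacent to the hub. One node of $A$ is joined to the hub by a path of $\ell$ edges. The *arm* of the gadget is $A$ together with the inner nodes of this path.
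- There are $k-1-a$ *brooms*. A broom is a star with $\lfloor n/(4k)\rfloor$ leaves, whose center is joined to the hub by a path of $\lfloor\sqrt{n/k}\rfloor$ edges. The inner nodes of the path belong to the broom.
- All remaining nodes are leaves attached to the hub.

Fix the adjacency lists of this graph. Independently in each block, choose one gadget uniformly and call it *remote*. In every other gadget, choose uniform ordered pairs of distinct nodes $x,x'\in A$ and $y,y'\in B$. Replace the edges $xx'$ and $yy'$ by $xy$ and $x'y'$, overwriting the four list entries involved. The graph stays simple and connected, and its degrees do not depend on these choices.

**Lemma VI.1.** *The construction fits on $n$ nodes and has at most $\Lambda$ edges. Moreover, $ad^2\ge c_1\Lambda/2$, $Z\ge Kn$, and:*

1. *$\mathrm{OPT}_k\le8n$;*
2. *if $\Lambda\le n^2/k$, then $\mathrm{OPT}_1\le Z+8n$;*
3. *each remote arm or broom that is disjoint from $S$ contributes at least $Z/a$ to $F(S)$.*

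*Proof.* Since $a\le n$ and $\Lambda/n$ is large, $d$ is large and $ad^2\ge c_1\Lambda/2$. Since $a\le101Kn^2/\Lambda$,
$$ad\le\sqrt{c_1a\Lambda}\le n/(9N).$$
Hence $Kn\le Z\le2Kn$. For large $\Lambda/n$ we also have $Na\ell^2=NZ^2/(ad^2)\le n/8$.

The cliques use at most $2n/9$ nodes, their paths at most $n/8$, and the brooms at most $n/2$. The number of edges is at most $Nad^2+n\le\Lambda$.

For item 1, select the hub, one node in each remote clique $A$, and the center of each broom. Every node other than an inner path node is within distance $6$ of this group. The inner path nodes contribute at most $Na\ell^2+k(n/k)\le2n$.

If $\Lambda\le n^2/k$, then $a=k-1$ and there are no brooms. Selecting only the hub increases the preceding distance bounds by at most $\ell$ for each of the $ad$ nodes in the remote cliques $A$. This proves item 2.

For item 3, a remote arm meets the rest of the graph only through its path. If it is disjoint from $S$, each of its $d$ clique nodes has resistance at least $\ell$ to $S$, for a total of $d\ell=Z/a$. In the same way, a missed broom contributes at least $(n/k)^{3/2}/16$. Brooms exist only when $a\ge100Kn^2/\Lambda$, and then
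$$Z/a\le\Lambda/(50n)\le(n/k)^{3/2}/50.\qquad∎$$

### B. Remote Gadgets Are Hard to Find

**Lemma VI.2.** *Suppose an algorithm makes at most $10^{-6}a\binom d2$ probes in expectation on this random graph, and outputs a set $S$ of size $k$. Then $F(S)\ge0.99Z$ with probability at least $0.6$.*

*Proof.* Charge a list probe to the block containing its node, and a pair probe to the block containing both of its nodes, if such a block exists. Only probes charged to a block can depend on the choices made in it.

Put $p=\binom d2/1000$. Let $E_i$ be the event that all of the following hold:

- at most $p$ probes are charged to block $i$;
- $S$ has at most $2000$ nodes in block $i$;
- $S$ meets the remote arm of block $i$.

Fix the algorithm's random bits and the choices in all other blocks. Consider the run on the graph in which block $i$ has no switches, stopped before it exceeds $p$ probes in that block. This reference run does not depend on the choices in block $i$.

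Those choices alter the answer to any fixed probe with probability at most $1/\binom d2$. So the true run departs from the reference run with probability at most $0.001$. If it does not depart and $E_i$ holds, then the remote gadget is one of at most $2000$ gadgets determined by the reference run. Therefore
$$\Pr(E_i)\le0.001+2000/N=0.002.$$

Let $P$ be the number of probes, and let $w$ be the number of brooms missed by $S$. The blocks contain at most $a+1+w\le2a+w$ nodes of $S$. So the number of missed brooms and remote arms is at least
$$w+a-\sum_i\mathbf 1_{E_i}-\frac Pp-\frac{2a+w}{2000}\ \ge\ a-W,$$
where $W=\sum_i\mathbf 1_{E_i}+P/p+a/1000$.

We have $\mathbb E\,W\le0.004a$, so $W\le0.01a$ with probability at least $0.6$. Item 3 of Lemma VI.1 completes the proof. ∎

**Theorem VI.3.** *For every constant $\alpha\ge1$ there is $c>0$ with the following property. Let $2\le k\le cn$ and $n/c\le m\le n^2$. Consider algorithms that succeed with probability at least $2/3$ on all connected simple unweighted graphs with $n$ nodes and at most $m$ edges.*

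1. *Meeting (1) with $\epsilon\le1/5$ requires at least $c\min\{m,n^2/k\}$ expected probes on some such graph.*
2. *Finding an $\alpha$-approximation requires at least $c\min\{m,n(n/k)^{3/2}\}$ expected probes on some such graph.*

*Proof.* For item 1, take $\Lambda=\Lambda_1$ and $K=400$. Since $2/\mathrm e+1/5<0.94$, inequality (1) and Lemma VI.1 give
$$F(S)\le0.94Z+16n<0.99Z.$$
For item 2, take $\Lambda=\Lambda_2$ and $K=9\alpha$. An $\alpha$-approximation has $F(S)\le8\alpha n<0.99Z$.

In both cases, $\Lambda/n$ is large enough when $c$ is small. By Lemma VI.2, the algorithm must make more than $10^{-6}a\binom d2=\Omega(\Lambda)$ probes in expectation on the random graph. It therefore does so on some graph in the family. ∎

## VII. Related Work

**Selecting grounded nodes.** Supermodularity and greedy algorithms for this objective appear in [2], [4], and the forest estimators of [1] speed up the greedy steps. A multiplicative bound for greedy is stated in [4] as a consequence of [16]. The theorem of [16] controls only the decrease of the objective, and the example in Section II-E shows that this distinction matters.

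Yalamanchili and Bhaskara [17] identify the problem, with one node fixed, with column subset selection. Through [18], this gives a constant factor with a proportionally larger budget, and a factor $O(k)$ with the exact budget. None of these works gives a worst-case sublinear bound or a probe lower bound for CFCM.

**Sublinear sparsification.** The closest work in technique is Lee's [5]. He sparsifies unweighted graphs with additive error $\delta\|f\|^2$ in time $\tilde O(n/\delta)$, by placing an expander on a random node set. Jin et al. [19] study sparsification with additive error in the nuclear norm. Holm et al. [20] show that sampling $\rho\ge C\log n$ edges per node leaves $O(n/\rho)$ edges between components in expectation. Our contribution in this direction is to convert additive error into a multiplicative guarantee at an exact budget, and to determine the cost of that conversion.

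**Determinantal selection.** The law of the roots of a random forest is studied in [10]. Dereziński, Khanna and Mahoney [11] bound the error of column selection by tuning the scale of a determinantal process. The last step of Algorithm 2 uses that idea. The preceding steps create the spectral conditions under which it respects the budget.

## VIII. Conclusion

For connected simple unweighted graphs, we have determined the worst-case number of probes needed for CFCM up to logarithmic factors, whenever $k\ge2$ and both $m/n$ and $n/k$ exceed a constant. It is $\min\{m,n^2/k\}$ for the greedy guarantee with fixed $\epsilon\le1/5$. It is $\min\{m,n(n/k)^{3/2}\}$ for every fixed approximation factor greater than one. The first bound is also achieved in running time. So is the second, for one large constant factor and up to an additive $n^{1+o(1)}$.

These results are theoretical, and we report no experiments. Any better approximation algorithm for sparse admissible matrices can be used in Theorem V.2 with the same number of probes.
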